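# Three Orders Suffice: Cubic Taylorized Training of Larger Models Reproduces Gradient Flow on Smooth Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

Taylorized training (Bai et al., 2020) replaces a neural network by its $k$-th order expansion at initialization, with the aim of trading expansion order against width. We determine how far this trade can go under gradient flow, when the model being expanded may be enlarged and reparameterized. The order can be lowered to three, and no further. For every smooth network on a compact input set, every accuracy and every finite horizon, there is a tanh network with a designed initialization whose cubic Taylorized training matches the full training of the given network. The match holds simultaneously for all datasets and all losses obeying a fixed smoothness bound. No quadratic model of any size can do this, even for a two-layer mean-field network trained on one example.

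For bounded networks averaged over Gaussian weight noise, an explicit cubic polynomial on a Hilbert space reproduces training exactly and for all time. For polynomial networks on a prescribed finite set of inputs, including Taylorized models of every order, a number of parameters polynomial in the circuit size suffices for any accuracy.

## 1 Introduction

Much of deep learning theory studies surrogates that are simpler than the networks they describe. The best understood surrogate is the linearized model, whose training is governed by the Neural Tangent Kernel (NTK) (Jacot et al., 2018; Lee et al., 2019). It is accurate when the tangent features stay nearly fixed, and so it leaves out feature learning (Chizat et al., 2019).

Bai et al. (2020) proposed to train instead the order-$k$ Taylorized model

$$f^{(k)}_\theta(x)=\sum_{j=0}^k\frac1{j!}\nabla^j_\theta f_{\theta_0}(x)\,[\theta-\theta_0]^{\otimes j}.$$

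They hoped that order could be traded against width, and that the polynomial structure would keep the non-convexity tractable. Their experiments improve steadily with $k$. Their theorem bounds the error by $O(m^{-k/2})$ for two-layer networks of width $m$ in the NTK parameterization. In that setting, however, width helps because it suppresses feature learning.

This paper holds the training dynamics fixed, feature learning included, and asks: *if we may spend parameters freely, what is the lowest order at which Taylorized training can reproduce full training?* One might expect an infinite hierarchy in which each order produces new behavior. Under gradient flow the hierarchy ends at order three. Our contributions are as follows.

- **Order two is not enough.** With high probability, every quadratic model makes a constant error on a wide two-layer tanh or erf network in the mean-field scaling, already with one training example (Theorem 1).
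- **Order three can be exact.** Average any bounded network over an arbitrarily small Gaussian perturbation of its weights. Its gradient flow is then exactly that of an explicit cubic model on a Hilbert space, for every dataset and all time (Theorem 2).
- **On prescribed inputs the cost is polynomial.** If the outputs on a finite set of training and test inputs are computed by an arithmetic circuit with $s$ gates, then cubic models with $s^{O(1)}$ parameters reproduce training to any accuracy on any finite horizon. This covers Taylorized models of every order and depth (Theorem 3).
- **An ordinary architecture suffices.** Cubic Taylorized training of tanh networks with three hidden layers, from designed initializations, approximates the full training of every smooth network on a compact input set over any finite horizon (Theorem 4).

The cubic models here are expansions of *larger* models, not of the given network in its own weights. They are chosen before the labels and the loss, and in Theorems 2 and 4 also before the training inputs.

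**Organization.** Section 2 fixes definitions, Section 3 treats quadratic models, and Section 4 introduces our main tool. Section 5 states the positive results, and Section 6 discusses earlier work. The proofs of the theorems are in the appendices.

**An illustration.** For the two-layer erf network of Section 3, Theorems 1 and 2 bound the best error over all models of a given order as follows.

| Order | NTK scaling | Mean-field scaling |
|---|---|---|
| $1$ or $2$ | $\Omega(1/m)$ | $\Omega(1)$ |
| $3$ | $0$ | $0$ |

## 2 Preliminaries

A *model* on an input set $\mathcal X$ consists of a real Hilbert space of parameters, an initialization $\theta_0$, and outputs $f_\theta(x)\in\mathbb R$ whose gradients in $\theta$ are locally Lipschitz. Vector outputs are covered by treating the output index as part of $x$.

A *smooth network* is a model with $\theta\in\mathbb R^p$ and compact $\mathcal X\subset\mathbb R^d$, such that $f$ and its first two $\theta$-derivatives are jointly continuous. A model is *quadratic* or *cubic* if each output is a continuous polynomial in $\theta$ of degree at most two or three. These are exactly the Taylorized models of those orders.

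**Training.** A *task* consists of inputs $x_1,\dots,x_n\in\mathcal X$ and a loss $\ell:\mathbb R^n\to[0,\infty)$ with locally Lipschitz gradient. The labels are part of $\ell$. Training is the gradient flow

$$\dot\theta_t=-\nabla L(\theta_t),\qquad L(\theta)=\ell\big(f_\theta(x_1),\dots,f_\theta(x_n)\big).\tag{1}$$

It exists for all time, since $\|\theta_t-\theta_{t'}\|^2\le|t-t'|\,L(\theta_0)$. A constant learning rate can be absorbed by rescaling $\theta$. We write $f_t=f_{\theta_t}$.

**Comparing models.** A task is *$M$-bounded* if

$$\ell(0)\le M,\qquad\|\nabla\ell(0)\|_1\le M,\qquad\|\nabla\ell(v)-\nabla\ell(v')\|_1\le M\|v-v'\|_\infty .$$

The mean cross-entropy loss, and the mean squared loss with bounded labels, satisfy this with $M$ independent of $n$. For two models on $\mathcal X$, define

$$\operatorname{dist}_M(f,\tilde f)=\sup|f_t(x)-\tilde f_t(x)|,$$

where the supremum runs over all $M$-bounded tasks, all $t\le M$ and all $x\in\mathcal X$. This distance includes test predictions and obeys the triangle inequality.

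## 3 Quadratic Training and Its Limitations

Quadratic models are the usual first step beyond the NTK. Their tangent kernel moves, but it obeys a rigid law. Suppose that an output has initial gradient $g$ and Hessian $H$. After time $s$ of gradient ascent on this output, its tangent kernel is $\|e^{sH}g\|^2$, which is convex in $s$. Networks whose neurons saturate violate this law.

Consider the two-layer network

$$f_\theta(x)=\frac1{\gamma m}\sum_{r=1}^m a_r\,\sigma\big((w_r+\gamma\sqrt m\,\theta_r)^\top x\big),\qquad\theta_0=0,\tag{2}$$

with fixed signs $a_r$, independent $w_r\sim\mathsf N(0,I_d)$, and $0<\gamma\le1$. The choice $\gamma=m^{-1/2}$ is the setting analyzed by Bai et al. (2020). The choice $\gamma=1$ is the mean-field scaling (Mei et al., 2018).

**Theorem 1 (Quadratic models are not universal).** *Let $\sigma\in\{\tanh,\operatorname{erf}\}$ and fix a unit vector $x$. There is an absolute constant $\kappa>0$ such that the following holds with probability at least $1-e^{-\kappa m}$. For every quadratic model $q$, there is a label $y\in\{f_{\theta_0}(x)\pm1\}$ for which training both models on the loss $\ell(v)=\frac12(v-y)^2$ at the input $x$ gives*

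$$\sup_{t\le1}|f_t(x)-q_t(x)|\ge\kappa\gamma^2 .$$

The model $q$ may be infinite-dimensional, and it may depend on $x$ and on all the initial weights. In particular, no other quadratic model improves on the rate $O(1/m)$ that Bai et al. obtain for $k=2$.

## 4 Lifted Training

It is easy to lower the degree of a polynomial by treating monomials as new parameters. Doing so changes the gradient flow, because the new parameters then move independently. The following notion keeps the flow intact.

**Definition.** Let $f$ be a model with parameters in $\mathbb R^p$. A model $c$ with parameters in $\mathcal H$ *lifts* $f$ if there is a smooth map $\Phi:\mathbb R^p\to\mathcal H$ such that $c$ is initialized at $\Phi(\theta_0)$ and, for all $\theta$ and $x$,

1. $D\Phi(\theta)^*D\Phi(\theta)=I$;
2. $c_{\Phi(\theta)}(x)=f_\theta(x)$;
3. $\nabla c_{\Phi(\theta)}(x)$ lies in the range of $D\Phi(\theta)$.

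Differentiating condition 2 and using conditions 1 and 3 gives

$$\nabla c_{\Phi(\theta)}(x)=D\Phi(\theta)\,\nabla f_\theta(x).$$

Hence, if $\theta_t$ solves (1) for $f$, then $\Phi(\theta_t)$ solves it for $c$. So $c_t=f_t$ for every task and all time. The training of $c$ uses no constraint, projection or penalty.

We call $\tilde f$ *$(R,\varepsilon)$-close* to $f$ if it has the same parameter space and initialization, and

$$|\tilde f_\theta(x)-f_\theta(x)|+\|\nabla\tilde f_\theta(x)-\nabla f_\theta(x)\|\le\varepsilon\quad\text{for all }\|\theta\|\le R,\ x\in\mathcal X .$$

An *$(R,\varepsilon)$-lift* of $f$ is a lift of such an $\tilde f$. For a smooth network, large $R$ and small $\varepsilon$ make $\operatorname{dist}_M$ as small as we like (Lemma D.1).

**Why three.** The difficult requirement is condition 3. Each of our two constructions produces a family of vectors $G_r$, and the tangent vector we need is the slope of $r\mapsto G_r$ at zero. For triples $(r_1,r_2,r_3)$ with a fixed sum, there is a cubic form with the correct value and with gradient $G_{r_1}+G_{r_2}+G_{r_3}$. Shifting a little from $r_1$ to $r_2$ compares the slopes at two freely chosen points, and these comparisons telescope. With only two factors, $r_2$ would be determined by $r_1$.

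## 5 Theoretical Results

**An exact lift.** We begin with networks averaged over weight noise.

**Theorem 2 (Exact cubic lift).** *Let $F_\theta(x)$ be measurable in $\theta\in\mathbb R^p$, with $|F|\le B$. For $\rho>0$ let*

$$f_\theta(x)=\mathbb E\,F_{\theta+\rho\zeta}(x),\qquad\zeta\sim\mathsf N(0,I_p).$$

*Then $f$ is lifted by a cubic model $c_z(x)=Q_x(z,z)+T_x(z,z,z)$ on $L^2(\mathbb R^p)$, whose multilinear forms have operator norms*

$$\|Q_x\|\le6B/\rho^2,\qquad\|T_x\|\le50\sqrt p\,B/\rho^3 .$$

*The map $\Phi$ depends only on $p$ and $\rho$, and $\|\Phi(\theta)\|\le\rho$. The model $c$ depends linearly on $F$.*

There is no condition on depth, on width, or on how far the weights travel.

The erf network (2) on inputs $\|x\|\le1$ already has this form. Indeed, $\operatorname{erf}(u)=\mathbb E\operatorname{sign}(u+g)$ for $g\sim\mathsf N(0,\frac12)$. With $\rho=1/(\gamma\sqrt{2m})$, the weight noise supplies variance $\|x\|^2/2$, and the remaining variance can be absorbed into $F$. So the network of Theorem 1 has an exact cubic model.

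**Finitely many parameters.** An arithmetic circuit has input gates $\theta_1,\dots,\theta_p$, real constants, and binary sums and products.

**Theorem 3 (Size of cubic lifts).** *There is an absolute constant $C$ such that, for all $R\ge1$ and $0<\varepsilon<1/4$, the model $f$ has a cubic $(R,\varepsilon)$-lift with $N<\infty$ parameters in each of the following cases.*

*(a) The set $\mathcal X$ is finite, and one arithmetic circuit with $s\ge2$ gates computes all the outputs $f_\theta(x)$, $x\in\mathcal X$. Then $N\le s^C$, regardless of $R$ and $\varepsilon$.*

*(b) The set $\mathcal X$ consists of $n$ points of $[-1,1]^d$, and $f$ is a fully connected tanh network of any depth with $p$ parameters. Then $N\le(2npR\log(1/\varepsilon))^C$.*

*(c) The model $f$ is any smooth network. Then the coefficients of the lift can be taken continuous in $x$.*

Suppose that a network is a computational graph with $s$ nodes, built from sums, products and smooth scalar activations. Propagating truncated power series through the graph computes $f^{(k)}$ on $n$ inputs with $O(nsk^3)$ gates. By part (a), order-$k$ Taylorized training on these inputs is a limit of cubic training with $(nsk)^{O(1)}$ parameters.

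The dependence on the input set cannot be removed. Take $f_\theta(x)=\prod_j(1+\theta_jx_j)$ on $\{-1,0,1\}^p$, with $\theta_0=0$. For $v\in\{\pm1\}^p$, train on the basis vectors with $L=\frac1{2p}\sum_j(f_\theta(e_j)-1-2v_j)^2$. At time $p\log2$ we have $\theta=v$, so the output on $\{\pm1\}^p$ is $2^p\mathbf 1\{x=v\}$. Approximations of these $2^p$ functions within $1/2$ are linearly independent, by diagonal dominance. The outputs of a cubic model span at most $(N+1)^3$ dimensions, so $(N+1)^3\ge2^p$.

**Ordinary networks.** The cubic model can also be taken to be the expansion of a standard architecture.

**Theorem 4 (Cubic Taylorized training is universal).** *For every smooth network $f$, every $M\ge1$ and every $\varepsilon>0$, there exist a fully connected tanh network $g$ with three hidden layers, an initialization, and one learning rate shared by all its weights and biases, such that*

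$$\operatorname{dist}_M\big(f,\,g^{(3)}\big)\le\varepsilon .$$

Consequently, suppose that a property of the predictions along training is preserved under limits in $\operatorname{dist}_M$ and holds for all cubic Taylorized models. Then it holds for all smooth networks. Theorem 1 shows that the same statement fails at order two.

**Large learning rates.** The theorems above concern gradient flow. For binary labels and batch size one, a simpler argument handles any step size, at exponential cost.

**Proposition 5.** *Fix a finite $\mathcal X$, a step size $\eta>0$ and a horizon $T$. Consider any deterministic learner that reads examples from $\mathcal X\times\{\pm1\}$ one at a time and maintains a predictor $\mathcal X\to\mathbb R$. There is a cubic model with at most $(2|\mathcal X|)^T$ parameters whose SGD on the logistic loss, with step size $\eta$, has the same predictor after each of the first $T$ steps, for every sequence of examples.*

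All our initializations are designed, and we do not claim that the image of $\Phi$ attracts nearby trajectories. Only Theorem 2 bounds the coefficients. In Theorem 3 they can be enormous, and the exponent $C$ is large.

## 6 Related Work

**Training beyond linearization.** Besides the coupling theorem of Bai et al. (2020), the neural tangent hierarchy of Huang and Yau (2020) gives higher-order corrections near the kernel regime. Bai and Lee (2020), Chen et al. (2020) and Nichani et al. (2022) prove learning guarantees from second-order terms. Quadratic models also serve as minimal models of feature learning and of large-step dynamics (Roberts et al., 2022; Agarwala et al., 2023; Zhu et al., 2024; Ziyin et al., 2026). Vyas et al. (2022) find empirically that the second-order expansion misses the scaling behavior of full networks.

**Reparameterization and universality.** Amid and Warmuth (2020) and Li et al. (2022) realize mirror flows as gradient flows. The latter work uses Nash's isometric embedding theorem and is the closest precedent for our lifts. Its parameterizations are general smooth maps. Abbe and Sandon (2020) simulate learning algorithms by SGD on designed networks, with no constant bound on the degree in the parameters. Tao (2017) studies a related embedding question for potential wells.

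**Degree reduction.** Polynomial differential equations can be made quadratic by adding variables (Bychkov et al., 2023; Cai and Pogudin, 2023). The resulting vector field need not be a gradient, whereas we need it to be the gradient of the very outputs that enter the loss.

Wahl (1997, Theorem 2.1) proved that the ideal sheaf of a Veronese variety satisfies $H^1(\mathcal I^2(j))=0$ for every $j\ne2$. Thus normal derivatives along that variety can be prescribed by cubics. Lemma C.1 is an explicit instance of this phenomenon, which we prove directly.

**Borrowed techniques.** Computing with commutators goes back to Barrington (1989) and Ben-Or and Cleve (1992), and small-parameter versions appear in Bringmann et al. (2018). We also use the dilation of Halmos (1950), composed as in the block encodings of Gilyén et al. (2019). The map in Theorem 2 is the classical square-root embedding of Gaussian densities.

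## 7 Conclusion

When the expanded model may be enlarged, order three is necessary and sufficient for Taylorized training to reproduce gradient flow on all smooth networks. From that order on, low degree alone excludes none of the finite-time behavior of full training. A theory of higher-order Taylorized training must therefore use more, such as the randomness of the initialization.

Two questions remain open. Can polynomial size and polynomially bounded coefficients be achieved together? Is there a polynomial-size analogue for large learning rates?

## A Proof of Theorem 1

**Step 1: response curves.** Let $\theta(s)$, $s\in\mathbb R$, solve $\theta'(s)=\nabla f_{\theta(s)}(x)$ with $\theta(0)=\theta_0$, and put $\beta(s)=f_{\theta(s)}(x)$. Training with label $y$ follows this curve:

$$f_t(x)=\beta(s_t),\qquad\dot s_t=y-f_t(x),\qquad s_0=0.$$

Define $\tilde\beta$ and $\tilde s_t$ in the same way for $q$. If $q(x)$ has initial gradient $g$ and Hessian $H$, its gradient along the curve is $e^{sH}g$. Therefore

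$$\tilde\beta'(s)=\|e^{sH}g\|^2,\qquad\tilde\beta'''(s)=4\|He^{sH}g\|^2\ge0 .$$

**Step 2: the network has $\beta'''<0$.** The preactivations satisfy $h_r'=\gamma a_r\sigma'(h_r)$. Hence

$$\beta'=\frac1m\sum_r\sigma'(h_r)^2\in[0,2],\qquad\beta'''=\frac{\gamma^2}m\sum_r\chi(h_r),$$

where $\chi=4(\sigma'\sigma'')^2+2(\sigma')^3\sigma'''$. For $h\sim\mathsf N(0,1)$, Gaussian integration by parts gives

$$\mathbb E\chi(h)=-2\,\mathbb E\big[\sigma'(h)^2\sigma''(h)^2\big]+2\,\mathbb E\big[h\,\sigma'(h)^3\sigma''(h)\big].$$

This is negative, because $\sigma'>0$ and $h\sigma''(h)\le0$.

The function $\chi$ is bounded and Lipschitz, and $|h_r(s)-h_r(0)|\le2|s|$. By Hoeffding's inequality there are absolute constants $\kappa_0>0$ and $b\in(0,1/3]$ such that, with probability at least $1-e^{-\kappa_0m}$,

$$\beta'''\le-\kappa_0\gamma^2\quad\text{on }[-b,b].$$

**Step 3: comparison.** Let $\varepsilon$ be the largest value of $|f_t(x)-q_t(x)|$ over $t\le1$ and both labels. We may assume $\varepsilon\le b/2$, since otherwise the claim holds with $\kappa\le b/2$.

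For $y=\beta(0)+1$ we have $s_t\ge0$ and $\dot s_t\ge1-2s_t$, so $s_1>1/3$. For the other label, $s_1<-1/3$. Integrating the equations for $s_t$ and $\tilde s_t$ gives $|s_t-\tilde s_t|\le\varepsilon$. The two paths $\tilde s_t$ therefore cover $[-b/2,b/2]$, and along them

$$|\tilde\beta(\tilde s_t)-\beta(\tilde s_t)|\le|q_t(x)-f_t(x)|+2|s_t-\tilde s_t|\le3\varepsilon .$$

Take the third finite difference of $\tilde\beta-\beta$ across this interval, with step $b/3$. It is at most $24\varepsilon$. By Steps 1 and 2 it is at least $\kappa_0\gamma^2(b/3)^3$. ∎

## B Proof of Theorem 2

We fix $x$ and omit it. Let $g$ be the standard Gaussian density on $\mathbb R^p$, and put $\psi_\theta=\sqrt{g(\cdot-\theta)}$.

Let $\omega=(\omega_1,\omega_2,\omega_3)$ be centered and jointly Gaussian in $(\mathbb R^p)^3$, with $\operatorname{Cov}(\omega_j)=I$ and $\operatorname{Cov}(\omega_j,\omega_l)=I/2$ for $j\ne l$. The $3\times3$ correlation matrix has determinant $1/2$ and inverse $2I-\frac12\mathbf 1\mathbf 1^\top$. So the density of $\omega$ is $W(\xi)\prod_j\sqrt{g(\xi_j)}$, where

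$$W(\xi)=2^{p/2}\prod_{j<l}\sqrt{g(\xi_j-\xi_l)} .$$

For a function $A$ on $(\mathbb R^p)^3$, define

$$T_A(z_1,z_2,z_3)=\int A(\xi)\,W(\xi)\prod_jz_j(\xi_j)\,d\xi .$$

The kernel $W$ is invariant under a common translation of its three arguments. Hence, for every $\theta$, writing $z_j(\theta+\cdot)=\varphi_j\sqrt g$ gives

$$T_A(z_1,z_2,z_3)=\mathbb E\Big[A(\theta+\omega)\prod_j\varphi_j(\omega_j)\Big].\tag{3}$$

Here $\theta$ is added to each component of $\omega$.

**Lemma B.1 (Boundedness).** *If $|A(\xi)|\le\alpha+\alpha'\|\xi_1-\xi_2\|$, then $\|T_A\|\le\alpha+4\sqrt p\,\alpha'$.*

*Proof.* It suffices to consider nonnegative $z_j$ of unit norm. Write $\omega_j=(\zeta+\zeta_j)/\sqrt2$ with independent standard Gaussians, and set $U\varphi(\zeta)=\mathbb E[\varphi(\omega_1)\mid\zeta]$. Nelson's (1973) hypercontractive inequality at correlation $1/\sqrt2$ states that $\|U\varphi\|_{L^3(g)}\le\|\varphi\|_{L^2(g)}$. With (3) and Hölder's inequality, it gives $\|T_1\|\le1$.

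Now take $A=\|\xi_1-\xi_2\|$. The region where $A\le3\sqrt p$ contributes at most $3\sqrt p$. On the remaining region, use the following consequence of Cauchy–Schwarz:

$$\int h_1(\xi_1,\xi_2)\,h_2(\xi_2,\xi_3)\,h_3(\xi_3,\xi_1)\,d\xi\le\prod_j\|h_j\|_2 .$$

Pair each $z_j$ with one Gaussian factor of $W$, and put $A\mathbf 1\{A>3\sqrt p\}$ into $h_1$. The square of this region's contribution is at most

$$2^p\,\mathbb E\big[\|\zeta\|^2e^{(\|\zeta\|^2-9p)/4}\big]=2p\,\big(2^{3/2}e^{-9/4}\big)^p\le p .\qquad∎$$

We prove the theorem first for $\rho^2=7$. Let $u_v=F*\mathsf N(0,vI)$, so that $f=u_7$. For $v\ge1$, differentiating the Gaussian kernel gives

$$|u_v|\le B,\qquad\|\nabla u_v\|\le B,\qquad|\Delta u_v|\le\sqrt{2p}\,B .\tag{4}$$

**Step 1: forms with the correct value.** For $r\in\mathbb R^3$ with $r_1+r_2+r_3=2$, put $a_j=2r_j-1$ and $v(r)=7-\frac12(1+\|a\|^2)$. Note that $\sum_ja_j=1$. When $v(r)>0$, define

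$$A_r(\xi)=u_{v(r)}\Big(\sum_ja_j\xi_j\Big).$$

The vector $\sum_ja_j\omega_j$ has covariance $(7-v(r))I$, and its covariance with $\omega_j$ is $r_jI$. Gaussian conditioning therefore gives

$$\mathbb E[A_r(\theta+\omega)\mid\omega_j]=G_{r_j}(\omega_j),\qquad G_s(w):=u_{7-s^2}(\theta+sw).$$

We have $\mathbb EG_s(\omega_1)=f_\theta$ and $G_0=f_\theta$. With a prime denoting $\partial_s$, we also have $G_0'(w)=w^\top\nabla f_\theta$.

Identify a function $\varphi$ with the vector $\varphi(\cdot-\theta)\psi_\theta\in L^2$. By (3), at $z=\psi_\theta$ the cubic $T_{A_r}(z,z,z)$ has value $f_\theta$ and gradient $G_{r_1}+G_{r_2}+G_{r_3}$. At the same point, the quadratic $\int u_6z^2$ has value $f_\theta$ and gradient $2G_1$.

**Step 2: telescoping.** For $s\in[0,1]$ we have $v=v(s,0,2-s)\in[1,5]$. Define

$$D_s=\frac{\partial}{\partial\epsilon}A_{(s-\epsilon,\ \epsilon,\ 2-s)}\Big|_{\epsilon=0}=2s\,\Delta u_v+2(\xi_2-\xi_1)^\top\nabla u_v ,$$

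where the derivatives of $u_v$ are evaluated at $\sum_ja_j\xi_j$.

For small $\epsilon$, the $\epsilon$-derivative is bounded by a constant times $1+\|\xi\|$. So we may differentiate the identities of Step 1 under the expectation. Thus, at $\psi_\theta$, the cubic $T_{D_s}(z,z,z)$ has value $0$ and gradient $G_0'-G_s'$. Set

$$\hat c(z)=3\int u_6z^2-2\,T_{A_{(1,0,1)}}(z,z,z)+2\int_0^1T_{D_s}(z,z,z)\,ds .$$

Its value at $\psi_\theta$ is $3f_\theta-2f_\theta=f_\theta$. Its gradient there is

$$6G_1-2(2G_1+G_0)+2(G_0'-G_1+G_0)=2G_0' .$$

The derivative $\partial\psi_\theta/\partial\theta_j$ corresponds to the function $w\mapsto w_j/2$. So this gradient is tangent to the family $\psi_\theta$, and the map $\theta\mapsto2\psi_\theta$ satisfies condition 1.

**Step 3: norms and scaling.** By (4) and Lemma B.1, the quadratic part of $\hat c$ has norm at most $3B$. Its cubic part has norm at most

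$$2B+2\int_0^1\big(2s\sqrt{2p}+8\sqrt p\big)B\,ds\le21\sqrt p\,B .$$

For general $\rho$, put $\lambda=\rho/\sqrt7$ and construct $\hat c$ from the function $\theta\mapsto F_{\lambda\theta}$. Then

$$\Phi(\theta)=2\lambda\,\psi_{\theta/\lambda},\qquad c_z=\hat c\big(z/(2\lambda)\big)$$

satisfy conditions 1–3, and $\|\Phi\|=2\lambda\le\rho$. Dividing the two norms above by $(2\lambda)^2$ and $(2\lambda)^3$ gives the stated bounds. ∎

## C Proof of Theorem 3

We first give a finite-dimensional version of the telescoping identity. Write $\nabla_S$ for the gradient on the unit sphere and $\operatorname{Sym}$ for symmetrization.

**Lemma C.1 (From degree $k$ to degree three).** *Let $h(v)=\langle A,v^{\otimes k}\rangle$ for a symmetric tensor $A$. There is a cubic polynomial $c$ on the space of symmetric $k$-tensors such that, for every unit vector $v$,*

$$c(v^{\otimes k})=h(v),\qquad\nabla c(v^{\otimes k})=\operatorname{Sym}\big(\nabla_Sh(v)\otimes v^{\otimes(k-1)}\big).$$

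*Proof.* For nonnegative integers with $j_1+j_2+j_3=k$, let $T_{j_1,j_2,j_3}(U)$ be the following full contraction of $A$ with three copies of $U$. Copy $a$ shares $j_a$ indices with $A$, and the two copies other than $a$ share $j_a$ indices with each other. Every tensor then uses exactly $k$ indices.

At $U=v^{\otimes k}$ this cubic has value $h(v)$ and gradient $G_{j_1}+G_{j_2}+G_{j_3}$, where

$$G_j=\operatorname{Sym}\big(A[v^{\otimes(k-j)}]\otimes v^{\otimes(k-j)}\big).$$

Here $A[\cdot]$ denotes partial contraction, so $G_k=A$ and $G_0=h(v)v^{\otimes k}$. Set

$$c(U)=\tfrac32\langle A,U\rangle-\tfrac12T_{k,0,0}(U)-\sum_{j=0}^{k-1}\big(T_{j+1,0,k-1-j}(U)-T_{j,1,k-1-j}(U)\big).$$

Its value at $v^{\otimes k}$ is $h(v)$. Its gradient is

$$\tfrac32G_k-\tfrac12(G_k+2G_0)-\big(G_k-G_0-k(G_1-G_0)\big)=k(G_1-G_0).$$

This is the claimed vector, since $\nabla_Sh(v)=k\big(A[v^{\otimes(k-1)}]-h(v)v\big)$. ∎

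### C.1 Proof of part (a)

A circuit can have exponential degree, so applying Lemma C.1 directly is too expensive. We first construct a polynomial-size lift whose degree is an absolute constant.

A *node* is a smooth vector-valued function of $\theta\in\mathbb R^p$ with constant norm. Let $\mathbf i,\mathbf j,\mathbf k$ be the quaternion units, and let $\delta>0$ be small. The input nodes are the circles

$$u_j=\exp(\delta\theta_j\mathbf i/2)\in\mathbb R\oplus\mathbb R\mathbf i .$$

Every other node will be a polynomial of degree at most two in earlier nodes.

**Step 1: computing with unit quaternions.** Say that a unit quaternion $q(\theta)$ *represents* a polynomial $P$ with integer exponent $e\ge1$ if

$$q=1+\delta^e\big(P\,\mathbf i/2+O(\delta)\big).$$

The error is measured in $C^1$ on $\{\|\theta\|\le R\}$ as $\delta\to0$. The node $u_j$ represents $\theta_j$. A constant $\alpha$ is represented, with any exponent $e$, by $\exp(\delta^e\alpha\,\mathbf i/2)$.

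Let $q,q'$ represent $P,P'$ with exponents $e,e'$. Conjugate them by fixed unit quaternions, so that $\mathbf i$ becomes $\mathbf j$ in the first and $\mathbf k$ in the second. Call the results $q_1,q_2$. Then

$$q_1q_2q_1^{-1}q_2^{-1}=1+[q_1-1,\,q_2-1]\,q_1^{-1}q_2^{-1}.$$

Since $[\mathbf j/2,\mathbf k/2]=\mathbf i/2$, this represents $PP'$ with exponent $e+e'$. Applying this rule with the constant $1$ raises an exponent by any desired amount. Once $e=e'$, the product $qq'$ represents $P+P'$.

Inversion is linear on unit quaternions, so $O(s)$ nodes represent all gates. For an output $P$, put $\tilde P=2\delta^{-e}\langle q,\mathbf i\rangle$. Fix $\delta$ so small that the outputs $\tilde P$ form a model that is $(R,\varepsilon)$-close to $f$. All remaining steps are exact.

**Step 2: making the Jacobian low-degree.** Collect the input nodes in $u$ and the other nodes in $z\in\mathbb R^b$, where $b=O(s)$. They satisfy $z=F(u,z)$ with $\deg F\le2$. The matrix $J=\partial_zF$ is affine in the nodes and strictly triangular, so $J^b=0$.

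Left multiplication by a unit quaternion $q$ is an orthogonal matrix $L(q)$. It is linear in $q$, and its first column is $q$. Let $D$ be the direct sum of $I_b$ and the matrices $L(q)\otimes I_b$ over all nodes $q$. For each coordinate $q_\alpha$ of a node, $q_\alpha I_b$ is a block in the first block column of $L(q)\otimes I_b$. It follows that

$$J=U^\top DV$$

for constant matrices $U,V$.

Choose $\mu>0$ such that $\Gamma=\mu VU^\top$ has norm at most one. The matrix

$$H=\begin{pmatrix}\Gamma&(I-\Gamma\Gamma^\top)^{1/2}\\(I-\Gamma^\top\Gamma)^{1/2}&-\Gamma^\top\end{pmatrix}$$

is orthogonal. Take copies $0,\dots,b$ of the space on which $D$ acts. Let $H_j$ act as $H$ on copies $0$ and $j$, and as the identity on the others. Put $E_j=H_j(D\oplus I)$, and add the nodes

$$O_j=E_jO_{j-1}\quad(1\le j\le b),\qquad O_0=I .$$

These matrices are orthogonal, so they have constant Frobenius norm. A vector that starts in copy $0$ has no component in copy $j$ before step $j$. Hence the top-left block of $O_j$ is $(\Gamma D)^j$. Since

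$$J^{j+1}=\mu^{-j}\,U^\top D(\Gamma D)^jV,$$

the matrix $(I-J)^{-1}=\sum_{j<b}J^j$ is a polynomial of degree at most two in the nodes.

The enlarged system needs no further nodes. Write $w=(z,O_1,\dots,O_b)$, and write its defining equations as $w=\mathcal F(u,w)$. At the true node values, the equation $(I-\partial_w\mathcal F)\dot w=(y_0,\dots,y_b)$ has the solution

$$\dot z=(I-J)^{-1}y_0,\qquad\dot O_j=\sum_{l=1}^jO_jO_l^\top\big(\partial_zE_l[\dot z]\,O_{l-1}+y_l\big).$$

So at these values, $(I-\partial_w\mathcal F)^{-1}$ equals a matrix polynomial $\mathcal R(u,w)$ of degree at most five.

**Step 3: an isometry.** List the non-input nodes as $v_1,\dots,v_S$. Put $Z_a=(1,u,v_1,\dots,v_a)$ for $0\le a\le S$, and let $\Psi(\theta)=Z_S\otimes Z_S$. The numbers $n_a=\|Z_a\|^2$ do not depend on $\theta$.

For a matrix $t$ of the same shape as $\Psi$, let $t_a$ be its leading block of the shape of $Z_a\otimes Z_a$. Then $v_a=B_a\Psi_{a-1}$ for a constant linear map $B_a$. Since $Z_a\perp dZ_a$,

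$$\|d\Psi_a\|^2=2n_a\Big(\|du\|^2+\sum_{l=1}^a\|dv_l\|^2\Big).\tag{5}$$

Define weights by backward recursion:

$$\beta_S=1,\qquad\gamma_a=2\sum_{l\ge a}\beta_ln_l,\qquad\beta_{a-1}=\gamma_a\|B_a\|_{\rm op}^2 .$$

The quadratic form

$$\mathcal Q(t)=\sum_{a=0}^S\beta_a\|t_a\|^2-\sum_{a=1}^S\gamma_a\|B_at_{a-1}\|^2$$

is at least $\|t\|^2$, so it is positive definite. It is constant on the image of $\Psi$. By (5), all terms $\|dv_a\|^2$ cancel in $\mathcal Q(d\Psi)$, which leaves

$$\mathcal Q(d\Psi)=\gamma_0\|du\|^2=\tfrac14\gamma_0\delta^2\|d\theta\|^2 .$$

From now on, give the matrix space the inner product defined by $4\mathcal Q/(\gamma_0\delta^2)$. Then $\Psi$ satisfies condition 1 and has a constant norm $\varrho$. This space has dimension $s^{O(1)}$.

**Step 4: a lift of bounded degree.** Given any matrix $t$, read off $(u,w)$ from its first column, and define

$$u_j'=\tfrac12\big(3-\|u_j\|^2\big)u_j,\qquad w'=w-\mathcal R(u,w)\big(w-\mathcal F(u',w)\big),$$

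$$r(t)=(1,u',w')\otimes(1,u',w').$$

The map $r$ is a polynomial of degree at most $22$, and $r(t)=t$ at $t=\Psi(\theta)$.

Differentiate at such a point in an arbitrary direction. Each $\dot u_j'$ is tangent to its circle, so $\dot u'=Du(\theta)\dot\theta$ for some $\dot\theta$. Moreover,

$$\dot w'=\dot w-\mathcal R\big((I-\partial_w\mathcal F)\dot w-\partial_u\mathcal F\,\dot u'\big)=\mathcal R\,\partial_u\mathcal F\,\dot u'=Dw(\theta)\dot\theta .$$

Thus the range of $Dr$ lies in the range of $D\Psi$.

The matrix $Du$ is linear in $u$, and $Dw=\mathcal R\,\partial_u\mathcal F\,Du$. So $D\Psi$ is a polynomial of degree at most $8$ in $\Psi$. The tangent projection $D\Psi\,D\Psi^*$ therefore equals $\Pi(\Psi)$ for a matrix polynomial $\Pi$ of degree at most $16$. Put

$$\tilde r(t)=r(t)+\Pi(t)\big(t-r(t)\big).$$

At $t=\Psi(\theta)$ we have $\tilde r(t)=t$ and $D\tilde r=Dr+\Pi(I-Dr)=\Pi$.

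Each output has the form $\tilde P=\lambda\circ\Psi$ with $\lambda$ linear. The polynomial $h=\lambda\circ\tilde r$ has degree at most $38$. At $\Psi(\theta)$, its value is $\tilde P(\theta)$ and its gradient lies in the range of $D\Psi(\theta)$.

**Step 5: reduction to degree three.** The top-left entry $y(t)$ equals $1$ on the image of $\Psi$. Split $h$ into even and odd parts, and replace it by

$$h_{\rm even}+\tfrac12(3y-y^3)\,h_{\rm odd}.$$

This is an even polynomial of degree at most $k=40$, with the same value and gradient on the image. Multiply its homogeneous parts by powers of $\|t\|^2/\varrho^2$ to make it homogeneous of degree $k$. This does not change it on the sphere of radius $\varrho$. Its spherical gradient at $\Psi(\theta)$ therefore still lies in the range of $D\Psi(\theta)$.

Let $v=\Psi/\varrho$ and $\Phi=\varrho\,k^{-1/2}v^{\otimes k}$. Since $v\perp dv$, we have $\|d\Phi\|=\|d\Psi\|=\|d\theta\|$. The range of $D\Phi$ consists of the tensors $\operatorname{Sym}(\xi\otimes v^{\otimes(k-1)})$ with $\xi$ in the range of $D\Psi$.

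Apply Lemma C.1 to $h(\varrho\,\cdot)$, and rescale the argument of the resulting cubic by $\sqrt k/\varrho$. Conditions 1–3 now hold, with the same $\Phi$ for all outputs. The dimension is at most $(s^{O(1)})^{40}$. ∎

### C.2 Proof of parts (b) and (c)

**(b)** We use Bernstein's theorem (Trefethen, 2013, Theorem 8.2). Suppose that a function is holomorphic and bounded by $K$ inside the ellipse with foci $\pm1$ and semiaxis sum $\nu>1$. Then it is within $2K\nu^{-j}/(\nu-1)$ of a polynomial of degree $j$ on $[-1,1]$.

Let $A=2pR$. Apply this theorem to $\tanh'(A\,\cdot)$ with $\nu=1+1/A$, and integrate. For $\delta<1$ we obtain a polynomial of degree $O(A\log(A/\delta))$ that is within $\delta$ of $\tanh$ in $C^1[-A,A]$.

Use this polynomial as the activation. For $\|\theta\|\le R$, induction over the layers shows that all activations are bounded by $2$ and all preactivations by $A$. There are at most $p$ layers, so the chain rule bounds the errors in the outputs and their gradients by $(2pR)^{O(p)}\delta$.

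Choose $\delta$ to make this at most $\varepsilon/2$. The new network has a circuit of size polynomial in $n$, $p$, $R$ and $\log(1/\varepsilon)$. Apply part (a) with accuracy $\varepsilon/2$.

**(c)** Take the Bernstein polynomials of $\theta\mapsto f_\theta(x)$ on a cube containing the ball of radius $R$. They converge in $C^1$, uniformly in $x$, because the second derivatives of $f$ are uniformly bounded there. Their coefficients are continuous in $x$. So $f$ is $(R,\varepsilon/2)$-close to a finite sum $\sum_\alpha b_\alpha(x)\theta^\alpha$ with continuous $b_\alpha$.

Apply part (a), with sufficiently high accuracy, to the family of monomials $\theta^\alpha$. This gives cubics $c_\alpha$ that share one map $\Phi$. Conditions 2 and 3 are linear, so $\sum_\alpha b_\alpha(x)c_\alpha$ is the required lift. ∎

## D Proof of Theorem 4

**Lemma D.1 (Stability).** *For every smooth network $f$ and every $M$, there are $R,K,\varepsilon_0>0$ with the following property. If $\tilde f$ is $(R,\varepsilon)$-close to $f$ and $\varepsilon\le\varepsilon_0$, then $\operatorname{dist}_M(f,\tilde f)\le K\varepsilon$.*

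*Proof.* The initial loss is bounded uniformly over $M$-bounded tasks. So there is an $R$ with $\|\theta_t\|\le R-1$ for all such tasks and all $t\le M$.

On the ball of radius $R$, the functions $f$, $\nabla f$ and $\nabla^2f$ are bounded uniformly in $x$. The bounds on $\ell$ then give a constant $K_1$, independent of the task, such that on this ball $\nabla L$ is $K_1$-Lipschitz and $\|\nabla\tilde L-\nabla L\|\le K_1\varepsilon$ for $\varepsilon\le1$.

Gronwall's inequality yields $\|\tilde\theta_t-\theta_t\|\le e^{K_1M}\varepsilon$ while $\tilde\theta_t$ stays in the ball. If $e^{K_1M}\varepsilon<1$, it stays there until time $M$. The bound on $\nabla f$ converts this into the claimed bound on the outputs. ∎

**Step 1: a shallow network with the right expansion.** By Theorem 3(c) and Lemma D.1, there is a cubic model $c_z(x)$ on some $\mathbb R^N$, with continuous coefficients, such that $\operatorname{dist}_M(f,c)\le\varepsilon/3$. Translate $z$ so that the initialization is $0$.

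Tanh networks with one hidden layer are dense in $C^3$ on compact sets (Hornik, 1991). Approximate the coefficients of $c$ by polynomials in $x$, and then apply this result in the variables $(z,x)$. We obtain

$$G(z,x)=v^\top\tanh(Az+Bx+b)$$

whose cubic expansion $G^{(3)}$ at $z=0$ has coefficients as close to those of $c$ as we like, uniformly on $\mathcal X$. By Lemma D.1 we can arrange $\operatorname{dist}_M(c,G^{(3)})\le\varepsilon/3$.

**Step 2: turning $z$ into biases.** For small $\tau>0$, initialize $g$ as follows.

- The first hidden layer has $d$ units, weights $\tau I$ and zero biases.
- The second hidden layer has $d$ units with weights $I$, and $N$ units with zero weights. All its biases are zero.
- The third hidden layer has weights $B/\tau$ from the first group of units, weights $A/\tau^2$ from the second group, and biases $b$.
- The output weights are $v$.

Use the learning rate $\tau^4$. If we write the displacement of all parameters as $\tau^2\vartheta$, this is the flow (1) in the variable $\vartheta$. Taylor expansion commutes with this rescaling. Let $z$ be the part of $\vartheta$ that belongs to the biases of the $N$ units.

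The function $\tanh(\tau a)/\tau$ extends smoothly to $\tau=0$, with value $a$. So the first layer, and the first group in the second layer, both have outputs $\tau(x+O(\tau))$. The second group has outputs $\tau^2(z+O(\tau))$. Therefore

$$g_\vartheta(x)=G(z,x)+O(\tau).$$

These estimates hold together with all $\vartheta$-derivatives, uniformly on compact sets.

Regard $G^{(3)}$ as a model in $\vartheta$ that ignores the coordinates other than $z$. As $\tau\to0$, the coefficients of $g^{(3)}$ converge to those of $G^{(3)}$, uniformly in $x$. Lemma D.1 gives $\operatorname{dist}_M(G^{(3)},g^{(3)})\le\varepsilon/3$ for small $\tau$. The triangle inequality completes the proof. ∎

## E Proof of Proposition 5

Let $\pi_h$ be the learner's predictor after a history $h$ of examples. We grow the tree of histories by adding two children $(h,x,+1)$ and $(h,x,-1)$ at a time. We maintain a cubic model $c$ and points $z_h$ with three properties:

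1. $c_{z_h}=\pi_h$ for every current history $h$;
2. SGD moves from each parent to its current children;
3. for each $h$ there is a polynomial $e_h$ of degree at most two with $e_h(z_{h'})=\mathbf 1\{h=h'\}$.

At the root, take a constant model with no parameters.

To add the children of $h$ with input $x$, introduce a new coordinate $t$, equal to zero at all current points. Replace the output at each input $x'$ by

$$c_z(x')+\mathbf 1\{x'=x\}\,t\,e_h(z)+\alpha_{x'}t^2+\beta_{x'}t^3 .$$

All values at current points are unchanged. So are all gradients there, except that the gradient of output $x$ at $z_h$ gains the $t$-component $1$.

Define the two new points by taking the SGD steps from $z_h$ on $(x,\pm1)$. Their $t$-coordinates are

$$t_\pm=\frac{\pm\eta}{1+e^{\pm\pi_h(x)}},$$

which are distinct and nonzero. Hence $\alpha_{x'}$ and $\beta_{x'}$ can be chosen to give the required values at both points.

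The polynomials $t(t-t_\mp)/\big(t_\pm(t_\pm-t_\mp)\big)$ satisfy property 3 for the new points. Subtracting multiples of them from the old polynomials restores property 3 for the old points.

The complete tree uses $|\mathcal X|\sum_{j<T}(2|\mathcal X|)^j\le(2|\mathcal X|)^T$ coordinates. ∎
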